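# Exact Error of Penalized Spline Estimation for Nonparametric Multiplicative Regression Models with Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the penalized spline estimator based on the least product relative error criterion in the univariate nonparametric multiplicative regression model. We assume a continuous regression function, quasi-uniform knots, a design density bounded above and below, and an effective dimension $m$ with $m\to\infty$ and $m\ln m=o(n)$. The number of knots is otherwise unrestricted. A first moment of the error and of its reciprocal is shown to give $L_2$ consistency. Under a tail condition that covers finite variance and regularly varying tails of index $s>1$, the integrated squared error is asymptotically equivalent to the squared bias plus a sum of squared nonlinear one-observation responses, and its exact order is found. For tails of order $t^{-s}$, $1<s<2$, the stochastic part has order $\min\{(m/n)^{s-1},\,mn^{2/s-2}\}$. For equally spaced knots and smooth functions, we also find the best tuning under such tails, and give a two-step estimator that is minimax rate optimal under a moment of order $s\in(1,2]$.

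**Subject Areas:** Mathematical Statistics

**Keywords:** Multiplicative Regression, Penalized Splines, Relative Error, Infinite Variance, Exact Convergence Rate

## 1. Introduction

Prices, incomes and survival times are positive, and predictions of them are usually judged by relative errors. Estimation criteria of this kind were developed for multiplicative regression in [1] and [2]. The least product relative error (LPRE) criterion of [2] is smooth and convex, and it was combined with B-splines in [3].

Chen et al. [4] combined LPRE with the P-splines of [5]. Their Theorem 2.1 states the squared $L_2$ rate $n^{-2r/(2r+1)}$ for two tuning rules, one with $r$ equal to the spline order and one with $r$ equal to the penalty order. The only moment condition on the error $\varepsilon$ is $E(\varepsilon+\varepsilon^{-1})<\infty$, and the proof is a sketch. Under this condition the score $\xi=\varepsilon-\varepsilon^{-1}$ may have infinite variance. This already happens when $\ln\varepsilon$ has a Laplace distribution with scale in $[1/2,1)$.

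The general theory of penalized splines does not reach this case. The least squares results of [6] and [7] assume finite variance. The M-estimation results of [8], and the recent kernel results of [9], assume a square integrable score with uniformly bounded local increments. The LPRE score grows exponentially and has no such bound. The theory of concave models in [10] takes a score bound of the finite-variance order as a hypothesis, and it restricts the number of knots.

For additive errors with infinite variance, local least squares fits are studied in [11]. Upper bounds for least squares and related estimators are given in [12] and [13], and bounds for a robust alternative in [14]. For example, [12] obtains the squared rate $n^{-(s-1)/s}$ for uniformly bounded classes under slightly more than $s\le2$ moments. To our knowledge, neither the exact order nor an asymptotic equivalent of the integrated squared error is known for a spline M-estimator with an infinite-variance exponential score.

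We obtain both for the LPRE estimator, under conditions (A1)–(A6) below. The result has three features.

- It covers every deterministic choice of smoothing parameter and quasi-uniform knots whose effective dimension satisfies $m\to\infty$ and $m\ln m=o(n)$.
- Among the error laws satisfying (A5)–(A6), the usual stochastic order $m/n$ holds if and only if $E\xi^2<\infty$. So the theorem of [4] needs a stronger moment condition, and our result supplies the correct rate when that condition fails.
- For tails of order $t^{-s}$, $1<s<2$, there is a transition at $m=n^{1-1/s}$. Beyond it the estimator is much more accurate than linearization predicts. Our expansion is therefore built from nonlinear responses to single observations.

Section 2 describes the estimator and proves the main theorem. Section 3 derives explicit rates, tuning rules and a minimax estimator. Section 4 lists what remains open.

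## 2. Methodology

### 2.1. Model and Estimation

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d. observations from
$$Y=\exp(g_0(Z))\,\varepsilon,\qquad Z\in[0,1],\quad \varepsilon>0 .$$
Put
$$\zeta=\ln\varepsilon,\qquad \xi=\varepsilon-\varepsilon^{-1}=2\sinh\zeta,\qquad w=\varepsilon+\varepsilon^{-1}=2\cosh\zeta,\qquad \mu=Ew .$$
Note that $|\xi|\le w\le|\xi|+2$. We write $Pf=\int f\,dP_Z$ and $P_nf=n^{-1}\sum_i f(Z_i)$. The norm $\|\cdot\|_2$ refers to Lebesgue measure on $[0,1]$.

Fix integers $d,q\ge1$. Let $\mathcal S$ be the span of the B-splines $\varphi_1,\dots,\varphi_K$ of degree $d$ on $[0,1]$. For $v=\sum_j\alpha_j\varphi_j$ set $J(v)=\sum_{j>q}(\Delta^q\alpha_j)^2$, where $\Delta$ is the backward difference, and let $J(u,v)$ be the associated bilinear form. For $\lambda\ge0$, the estimator $\hat g$ minimizes over $\mathcal S$ the criterion of [4],
$$Q_n(g)=\frac1n\sum_{i=1}^n\big[Y_ie^{-g(Z_i)}+Y_i^{-1}e^{g(Z_i)}-2\big]+\lambda J(g).\tag{1}$$
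In [4] a constant is afterwards subtracted from $\hat g$. Remark 2.1 treats that version.

### 2.2. Smoothing Parameter and Knots

The deterministic quantities $K$ and $\lambda$ may depend on $n$. Define
$$\tau=(1+\lambda K)^{1/(2q)},\qquad m=K/\tau,\qquad N=n/m .$$
Thus $m$ is the effective dimension and $N$ the local sample size. Equip $\mathcal S$ with the inner product
$$\langle u,v\rangle_\lambda=\mu P(uv)+2\lambda J(u,v).$$
Denote its norm by $\|\cdot\|_\lambda$, the dual norm by $\|\cdot\|_*$, and the reproducing kernel by $R_z$, so that $\langle R_z,v\rangle_\lambda=v(z)$. Define $g_\lambda\in\mathcal S$ by $\langle g_\lambda,v\rangle_\lambda=\mu P(g_0v)$, and put $b=g_\lambda-g_0$ and $B_n=\|b\|_2^2$. Then
$$2\lambda J(g_\lambda,v)=-\mu P(bv),\qquad v\in\mathcal S.\tag{2}$$

The response to observation $i$ is
$$U_i=\arg\min_{u\in\mathcal S}\Big\{\mu P\cosh u+\lambda J(u)+\frac2n\cosh\big(\zeta_i-u(Z_i)\big)\Big\}.\tag{3}$$
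It depends only on $(Z_i,\varepsilon_i)$, so the $U_i$ are i.i.d.

Finally, let $H(t)=E\min(\xi^2,t^2)$, and let $a_n$ be the largest solution of $nH(a)=a^2$. Put
$$t_n=\min(N,a_n),\qquad V_n=\frac mn\,H(t_n),\qquad \rho_n^2=B_n+V_n .$$

### 2.3. Asymptotic Results

We use the following conditions.

(A1) $g_0$ is continuous. It may vary with $n$ within an equicontinuous family.

(A2) The knot spacings in $[0,1]$ lie between $c/K$ and $C/K$. The spacings of the auxiliary boundary knots lie between $0$ and $C/K$.

(A3) $m\to\infty$ and $m\ln m/n\to0$.

(A4) $Z$ has a density bounded away from zero and infinity.

(A5) $\varepsilon$ is independent of $Z$, $E\varepsilon=E\varepsilon^{-1}<\infty$, and $\Pr(\varepsilon=1)<1$.

(A6) For some $C_0$ and $0\le\gamma<1$, $H(xt)\le C_0x^\gamma H(t)$ for all $x,t\ge1$.

Condition (A3) allows $K>n$. Apart from non-degeneracy, (A5) is the error assumption of [4]. Condition (A6) holds if $E\xi^2<\infty$. Since $H(t)=2\int_0^ty\Pr(|\xi|>y)\,dy$, it also holds if $\Pr(|\xi|>t)$ is of order $t^{-s}$, or is regularly varying with index $-s$, for some $s>1$.

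We write $X_n\asymp_Px_n$ if both $X_n/x_n$ and $x_n/X_n$ are $O_P(1)$. Constants $c,C$ do not depend on $n$, $K$ or $\lambda$, and $n$ is always taken large enough.

**Theorem 2.1.** Assume (A1)–(A5). With probability tending to one, $\hat g$ exists and is unique, and the following hold.

1) We have
$$\|\hat g-g_0\|_2^2=O_P\big(B_n+E\min\{w^2/N,\,w\}\big)=o_P(1).$$
If $Ew^s<\infty$ for some $1\le s\le2$, then
$$\|\hat g-g_0\|_2^2=O_P\big(B_n+\min\{(m/n)^{s-1},\ mn^{2/s-2}\}\big).\tag{4}$$

2) If (A6) also holds, then
$$\|\hat g-g_0\|_2^2=\{1+o_P(1)\}\Big(B_n+\sum_{i=1}^n\|U_i\|_2^2\Big),\qquad \sum_{i=1}^n\|U_i\|_2^2\asymp_PV_n .\tag{5}$$
Moreover, for every $\delta>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr\Big(\Big\|\hat g-g_\lambda-\sum_{i:\,|\xi_i|\le Mt_n}U_i\Big\|_2>\delta\rho_n\Big)=0.\tag{6}$$

The proof uses three lemmas, all under (A1)–(A5). The first collects linear tools. Exponentially decaying P-spline kernels are familiar, see for example [15]. We derive the form we need by the conjugation device of Combes and Thomas [16]. Write $\kappa(x,z)=e^{-cm|x-z|}$, with $c>0$ small enough.

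**Lemma 2.1.**

(a) $\|v\|_\infty^2\le Cm\|v\|_\lambda^2$ for $v\in\mathcal S$. Equivalently, $\|R_z\|_\lambda^2\le Cm$ for all $z$.

(b) Let $\omega$ be measurable with $1\le\omega\le C_1$, and let $R_z^\omega$ be the reproducing kernel of $a(u,v)=\mu P(\omega uv)+2\lambda J(u,v)$. With constants depending on $C_1$,
$$|R_z^\omega(x)|\le Cm\,\kappa(x,z),\qquad \|R_z^\omega\|_2^2\ge cm .$$

(c) $\|b\|_\infty\to0$.

(d) The event $\Omega_n=\{|P_nv^2-Pv^2|\le\|v\|_\lambda^2/(2\mu)\text{ for all }v\in\mathcal S\}$ has probability tending to one.

*Proof.* (a) Let $v$ have coefficient vector $\alpha$. By the stability of B-splines [17], $K\|v\|_2^2\asymp|\alpha|^2$ and $\|v\|_\infty\asymp\max_j|\alpha_j|$. Hence $K\|v\|_\lambda^2\asymp|\alpha|^2+\tau^{2q}|\Delta^q\alpha|^2$.

Let $f$ be the spline of degree $q$ on $[0,K-q]$ with integer knots and coefficients $\alpha$. Its $k$th derivative has coefficients $\Delta^k\alpha$. Hence $\|f^{(k)}\|_{L_2}\asymp|\Delta^k\alpha|$ for $k\le q$, and $\|f\|_\infty\asymp\max_j|\alpha_j|$. The Sobolev interpolation inequality on an interval of length $K-q\ge\tau$ gives
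$$\sum_{k=0}^q\tau^{2k}|\Delta^k\alpha|^2+\tau\max_j\alpha_j^2\le C\big(|\alpha|^2+\tau^{2q}|\Delta^q\alpha|^2\big)\le CK\|v\|_\lambda^2.\tag{7}$$
This proves (a).

(b) Choose $j_0$ with $\varphi_{j_0}(z)\neq0$. For $|\theta|\le1$, let $v^\theta$ have coefficients $e^{\theta(j-j_0)/\tau}\alpha_j$. We claim that
$$|a(v^\theta,v^{-\theta})-a(v,v)|\le C|\theta|\,\|v\|_\lambda^2.\tag{8}$$
The matrix $P(\omega\varphi_j\varphi_l)$ is banded with entries $O(1/K)$, so its contribution to the left side is at most $C|\theta||\alpha|^2/K$. For the penalty, put $\delta=1-e^{-\theta/\tau}$. Then
$$\Delta^q\big(e^{\theta(j-j_0)/\tau}\alpha_j\big)=e^{\theta(j-j_0)/\tau}\{\delta+(1-\delta)\Delta\}^q\alpha_j .$$
The exponential factors cancel in $J(v^\theta,v^{-\theta})$. By (7), the vector $\{\delta+(1-\delta)\Delta\}^q\alpha$ differs from $\Delta^q\alpha$ by at most $C|\theta|\tau^{-q}K^{1/2}\|v\|_\lambda$ in norm. Since $\lambda K\le\tau^{2q}$, (8) follows.

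Now take $v=(R_z^\omega)^\theta$ with $|\theta|$ small and fixed. By (8) and (7),
$$\tfrac12\|v\|_\lambda^2\le a(v^\theta,R_z^\omega)=v^\theta(z)\le C\max_j|\alpha_j|\le Cm^{1/2}\|v\|_\lambda .$$
So $\max_j|\alpha_j|\le Cm$. Using both signs of $\theta$, the $j$th coefficient of $R_z^\omega$ is at most $Cme^{-|\theta||j-j_0|/\tau}$ in absolute value. This gives the decay bound.

Constants are not penalized, so $\mu P(\omega R_z^\omega)=1$. By the decay bound, $|R_z^\omega|$ has integral at least $c$ over an interval of length $C/m$. The Cauchy–Schwarz inequality gives $\|R_z^\omega\|_2^2\ge cm$.

(c) We have $g_\lambda(x)=\mu P(g_0R_x)$ and $\mu PR_x=1$. Hence $|b(x)|\le Cm\int\kappa(x,z)|g_0(z)-g_0(x)|\,dz$, which tends to zero uniformly by (A1).

(d) We use Theorem 7.3.1 of [18]. It states that if $X_i$ are independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum_i EX_i^2\preceq W$, then for $x\ge\|W\|^{1/2}+L/3$,
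$$\Pr\Big(\Big\|\sum_i X_i\Big\|\ge x\Big)\le8\,\frac{\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{x^2/2}{\|W\|+Lx/3}\Big).$$
Let $\Gamma_iv=v(Z_i)R_{Z_i}$ and $\Gamma=E\Gamma_i$. Then $\|\Gamma_i\|\le Cm$, $\operatorname{tr}\Gamma\le Cm$ and $\|\Gamma\|=1/\mu$. Take $X_i=(\Gamma_i-\Gamma)/n$, $L=Cm/n$ and $W=Cm\Gamma/n$. This yields $\Pr(\Omega_n^c)\le Cme^{-cn/m}\to0$. ∎

The next lemma compares $\hat g$ with any candidate. Discarded observations enter through their loss and not through their squared score.

**Lemma 2.2.** Let $g\in\mathcal S$ and $\chi_i\in\{0,1\}$ be arbitrary, possibly random. Put $r_i=\ln Y_i-g(Z_i)$ and
$$G(v)=-\frac2n\sum_i\chi_i\sinh(r_i)\,v(Z_i)+2\lambda J(g,v),\qquad L=\frac2n\sum_i(1-\chi_i)\cosh r_i .$$
On $\Omega_n$, $\hat g$ exists and is unique, and $\|\hat g-g\|_\lambda^2\le C(\|G\|_*^2+L)$.

*Proof.* On $\Omega_n$ we have $P_nv^2+2\lambda J(v)\ge\|v\|_\lambda^2/(2\mu)$. Since $\cosh''\ge1$, $Q_n$ is strongly convex there. If $\chi_i=1$, use
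$$2\cosh(r_i-x)-2\cosh r_i\ge-2x\sinh r_i+x^2 .$$
If $\chi_i=0$, use
$$2\cosh(r_i-x)\ge(r_i-x)^2\ge x^2/2-2\cosh r_i .$$
With $v=\hat g-g$, these give
$$0\ge Q_n(\hat g)-Q_n(g)\ge G(v)+\tfrac12P_nv^2+\lambda J(v)-2L\ge\frac{\|v\|_\lambda^2}{4\mu}-\|G\|_*\|v\|_\lambda-2L ,$$
and the bound follows. ∎

**Lemma 2.3.** Let $U$ be the response (3) to $(Z,\varepsilon)$. Then
$$\|U\|_\lambda^2\le C\min\{|\xi|/n,\ m\xi^2/n^2\}.\tag{9}$$
If $|\xi|\le MN$, then, with constants depending on $M$,
$$|U(x)|\le C\frac{|\xi|}N\kappa(x,Z),\qquad \Big|U(x)-\frac\xi nR_Z(x)\Big|\le C\frac{w|\xi|}{N^2}\kappa(x,Z),\qquad \|U\|_2^2\ge c\,\frac{m\xi^2}{n^2}.\tag{10}$$

*Proof.* Comparison with $u=0$ in (3) gives $\frac12\|U\|_\lambda^2\le(w-2)/n\le|\xi|/n$. With $\eta=2\sinh(\zeta-U(Z))$, the first-order condition is
$$\mu P(v\sinh U)+2\lambda J(U,v)=\eta\,v(Z)/n,\qquad v\in\mathcal S.\tag{11}$$
Take $v=U$. Monotonicity of $\sinh$ gives $\|U\|_\lambda^2\le\eta U(Z)/n\le\xi U(Z)/n$. Lemma 2.1(a) now yields (9) and $\|U\|_\infty\le C|\xi|/N$.

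Let $|\xi|\le MN$. Then $\omega=\sinh(U)/U$, defined as $1$ where $U=0$, lies in $[1,C]$. Equation (11) says that $U=\eta R_Z^\omega/n$. Therefore
$$|\eta-\xi|\le Cw|U(Z)|\le C(w/N)\min(|\xi|,|\eta|).$$
Since $w\le CN$, we get $|\eta|\asymp|\xi|$. The first and third bounds in (10) follow from Lemma 2.1(b).

Taking $v=R_x$ in (11) gives
$$U(x)-\frac\xi nR_Z(x)=\frac{\eta-\xi}nR_Z(x)-\mu P\{(\sinh U-U)R_x\}.$$
The first term obeys the second bound in (10). So does the last term, because $|\sinh U-U|\le CU^2$ and $m\int\kappa(y,Z)^2\kappa(x,y)\,dy\le C\kappa(x,Z)$. ∎

**Proof of Theorem 2.1.** For $t\ge1$ put $T(t)=E[w;|\xi|>t]$ and $\chi_i=1\{|\xi_i|\le t\}$. Note that $E(\chi w^2)\le4+H(t)\le CH(t)$.

*Part 1.* Apply Lemma 2.2 with $g=g_\lambda$, so that $r_i=\zeta_i-b(Z_i)$. Since $E\,2\sinh(\zeta-x)=-\mu\sinh x$, equation (2) gives
$$EG(v)=\mu P\{(\sinh b-b)v\}+E\{2(1-\chi_1)\sinh(r_1)v(Z_1)\}.$$
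Also $2|\sinh r_i|\le2\cosh r_i\le Cw_i$. Using independence and Lemma 2.1(a), we obtain
$$E\|G\|_*^2\le C\{B_n+T(t)^2+H(t)/N\},\qquad EL\le CT(t).\tag{12}$$
For $t=N$, both $T(N)$ and $H(N)/N$ are at most $E\min\{w^2/N,w\}$. This expectation tends to zero by dominated convergence, and it is at most $N^{1-s}Ew^s$.

If $Ew^s<\infty$, we may also take $t=n^{1/s}$. Then $n\Pr(|\xi|>t)\to0$, so $L=0$ with probability tending to one. Moreover, $H(t)\le Ct^{2-s}$ and $T(t)\le Ct^{1-s}$. Thus (12) gives the bound $B_n+mn^{2/s-2}$, which completes the proof of (4).

*Part 2.* Fix $M\ge1$ and put $t=Mt_n$, $u_i=\chi_iU_i$ and $S=\sum_iu_i$. Constants may depend on $M$ except where stated otherwise. The function $H(y)/y^2$ is continuous and non-increasing. Hence $t_n\to\infty$, $nH(t_n)\ge t_n^2$, and $V_n\le H(N)/N\to0$.

*Step 1: moments.* From $\Pr(|\xi|>y)\le H(y)/y^2$ and (A6),
$$T(t)\le3\Big\{t\Pr(|\xi|>t)+\int_t^\infty\Pr(|\xi|>y)\,dy\Big\}\le C\frac{H(t)}t\le CM^{\gamma-1}\frac{H(t_n)}{t_n},\tag{13}$$
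with $C$ free of $M$. The quantity $H(t_n)^2/t_n^2$ equals $V_n^2$ if $t_n=N$, and $V_n/m$ if $t_n=a_n$. Thus $T(t)=o(V_n^{1/2})$. Also $E(\chi w^2)\le CNV_n$.

We now use (10), $E\kappa(x,Z)\le C/m$, $ER_Z(x)=1/\mu$ and $E\xi=0$. Uniformly in $x$,
$$|u_1(x)|\le C,\qquad nEu_1(x)^2\le CV_n,\qquad n|Eu_1(x)|\le C\{T(t)+V_n\}=o(V_n^{1/2}).\tag{14}$$
By (10) and Young's convolution inequality, every fixed $f\in L_2$ satisfies
$$nE\Big(\int fu_1\Big)^2\le CV_n\|f\|_2^2/m.\tag{15}$$

Let $X=b+\sum_{j\in I}u_j$ for a deterministic index set $I$. Independence and (14) give
$$Ee^{kX(x)}=1+kEX(x)+O(b(x)^2+V_n),\qquad k=\pm1,\pm2 .$$
Therefore, uniformly in $x$ and $I$,
$$Ee^{kX(x)}\to1,\qquad E(e^{\pm X(x)}-1)^2\le C\{b(x)^2+V_n\}.\tag{16}$$

*Step 2: the gradient at $g_\lambda+S$.* Apply Lemma 2.2 with $g=g_\lambda+S$. We show that
$$E\|G\|_*^2=o(\rho_n^2).\tag{17}$$
Put $X_i=b+S-u_i$, a function independent of observation $i$. Put $\varepsilon_i'=\varepsilon_ie^{-U_i(Z_i)}$ and
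$$F_i(x)=\chi_i\{\varepsilon_i'(1-e^{-x})+(e^x-1)/\varepsilon_i'\},\qquad A_i=F_i(X_i(Z_i))\,R_{Z_i}.$$
Substituting (2) and (11) for the penalty terms in $G$ gives the identity
$$G(v)=\frac1n\sum_i\langle A_i,v\rangle_\lambda-\mu P\Big\{\Big(b+\sum_j\sinh u_j\Big)v\Big\}.$$
Let $E_i$ denote integration over observation $i$ alone, and put $D_i=A_i-E_iA_i$. Then
$$G(v)=\Big\langle\frac1n\sum_iD_i,\,v\Big\rangle_\lambda+\frac1n\sum_iP(f_iv),\tag{18}$$
where
$$f_i=\mu_+(1-e^{-X_i})+\mu_-(e^{X_i}-1)-\mu\Big(b+\sum_j\sinh u_j\Big),\qquad \mu_\pm(z)=E\{\chi_1(\varepsilon_1')^{\pm1}\mid Z_1=z\}.$$

Consider the first term of (18). When $\chi_i=1$ we have $(\varepsilon_i')^{\pm1}\le Cw_i$. So Lemma 2.1(a) and (16) give
$$E\|D_1\|_\lambda^2\le E\|A_1\|_\lambda^2\le CmE(\chi w^2)\rho_n^2\le CnV_n\rho_n^2 .$$
Let $A_1',D_1'$ be obtained from $A_1,D_1$ by replacing $X_1$ with $X_1-u_2$. Define $D_2'$ symmetrically. Then $D_1'$ does not depend on observation 2, and $E_2D_2=E_2D_2'=0$. The same holds with the indices exchanged. Consequently
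$$E\langle D_1,D_2\rangle_\lambda=E\langle D_1-D_1',D_2-D_2'\rangle_\lambda\le E\|A_1-A_1'\|_\lambda^2 .$$
The derivative of $F_1$ at $x$ is at most $C\chi_1w_1(e^x+e^{-x})$. Given $Z_1$, the variables $\varepsilon_1$, $u_2(Z_1)$ and $(X_1-u_2)(Z_1)$ are independent. By (14) and (16), the last expectation is therefore at most
$$CmE(\chi w^2)\sup_xEu_2(x)^2\le CV_n^2 .$$
Hence $E\|n^{-1}\sum_iD_i\|_\lambda^2\le CV_n\rho_n^2=o(\rho_n^2)$.

For the second term of (18) it suffices to show that $E\|f_i\|_2^2=o(\rho_n^2)$. By (10), $\|\mu_\pm-\mu/2\|_\infty\le T(t)+CV_n\to0$. By (16) we may thus replace $\mu_\pm$ with $\mu/2$. By (14) we may also drop the single term $\sinh u_i$. It remains to bound $\sinh X_i-b-\sum_{j\ne i}\sinh u_j$.

Fix $x$ and a sign, and put $y_j=e^{\pm u_j(x)}-1$ and $\Pi=\prod_{j\ne i}(1+y_j)$. Let $k=n-1$, $\theta=Ey_j$ and $\sigma^2=\operatorname{Var}y_j$. By (14), $(k\theta)^2+k\sigma^2\le CV_n$. Expanding $\Pi$ in products of the centered $y_j$, as in Hoeffding's decomposition [19], gives
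$$\begin{aligned}E\Big(\Pi-1-\sum_{j\ne i}y_j\Big)^2={}&\{(1+\theta)^k-1-k\theta\}^2+k\sigma^2\{(1+\theta)^{k-1}-1\}^2\\&+\sum_{l=2}^k\binom kl\sigma^{2l}(1+\theta)^{2(k-l)}\ \le\ CV_n^2 .\end{aligned}$$
In particular $E(\Pi-1)^2\le CV_n$. At the point $x$,
$$e^{\pm X_i}-1\mp b-\sum_{j\ne i}y_j=(e^{\pm b}-1\mp b)+(e^{\pm b}-1)(\Pi-1)+\Big(\Pi-1-\sum_{j\ne i}y_j\Big).$$
The right side has second moment at most $C\{b(x)^2+V_n\}^2$. Take half the difference of the two signs and integrate over $x$. This gives
$$E\Big\|\sinh X_i-b-\sum_{j\ne i}\sinh u_j\Big\|_2^2\le C(\|b\|_\infty^2+V_n)\rho_n^2=o(\rho_n^2),$$
which proves (17).

*Step 3: the discarded observations.* Let $L'=L+\sum_i(1-\chi_i)\|U_i\|_2^2$. When $\chi_i=0$ we have $r_i=\zeta_i-X_i(Z_i)$. By (16) and (9), $EL'\le CT(t)$ for large $n$, with $C$ free of $M$.

If $t_n=N$, then (13) gives $EL'\le CM^{\gamma-1}V_n$. If $t_n=a_n$, then
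$$\Pr(L'\ne0)\le nH(Ma_n)/(Ma_n)^2\le C_0M^{\gamma-2}.$$
In either case,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr(L'>\delta V_n)=0\qquad\text{for every }\delta>0.\tag{19}$$
Lemma 2.2, (17) and (19) prove (6).

*Step 4: near orthogonality.* By (14) and (15), $\int bS$ has mean $o(\rho_n^2)$ and variance at most $CV_nB_n/m$. Write $u_i=\bar u+\tilde u_i$ with $\bar u=Eu_1$. Then
$$\sum_{i\ne j}\int u_iu_j=\sum_{i\ne j}\int\tilde u_i\tilde u_j+2(n-1)\int\bar u\sum_i\tilde u_i+n(n-1)\|\bar u\|_2^2 .$$
The last two terms are $o_P(V_n)$ by (14). By (15), applied conditionally on $\tilde u_2$, the first has second moment
$$2n(n-1)E\Big(\int\tilde u_1\tilde u_2\Big)^2\le CV_n^2/m .$$
So $\|b+S\|_2^2=B_n+\sum_i\|u_i\|_2^2+o_P(\rho_n^2)$ for each $M$.

Put $\Sigma_n=\sum_i\|U_i\|_2^2$. Combine the last identity with (6) and (19), and let $M\to\infty$. This gives
$$\|\hat g-g_0\|_2=(B_n+\Sigma_n)^{1/2}+o_P(\rho_n).\tag{20}$$
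In addition, (14) and (19) show that $\Sigma_n=O_P(V_n)$.

*Step 5: the lower bound.* Fix a small $\theta>0$, and put
$$W_i=\min(\xi_i^2,\theta^2t_n^2)\,1\{|\xi_i|\le t_n\}.$$
By (A6),
$$EW_1\ge H(\theta t_n)-\theta^2H(t_n)\ge\theta^\gamma H(t_n)/(2C_0).$$
Since $\operatorname{Var}W_1\le\theta^2t_n^2EW_1$ and $nH(t_n)\ge t_n^2$, Chebyshev's inequality gives
$$\Pr\Big(\sum_iW_i<\tfrac12nEW_1\Big)\le8C_0\theta^{2-\gamma}.$$
Outside this event, (10) with $M=1$ yields $\Sigma_n\ge cmn^{-2}\sum_iW_i\ge c\theta^\gamma V_n$. As $\theta$ is arbitrarily small, $\Sigma_n\asymp_PV_n$. Together with (20), this proves (5). ∎

**Remark 2.1.** The final estimator in [4] is $\hat g-\bar c$, where $\bar c=n^{-1}\sum_i\zeta_i-P_n(\hat g-g_0)$. On $\Omega_n$,
$$|P_n(\hat g-g_0)|\le|P_nb|+C\|\hat g-g_\lambda\|_\lambda .$$
The proof of part 1 bounds $\|\hat g-g_\lambda\|_\lambda$. Under (A6), (12) with $t=Mt_n$ shows, as in Step 3, that this norm is $O_P(\rho_n)$. Also $E\zeta^2\le\mu$. So $\hat g-\bar c$ is inconsistent if $E\zeta\ne0$, and it obeys the same rate bounds as $\hat g$ if $E\zeta=0$.

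Under (A6), no shift can improve the order. Indeed, (6), (14) and (15) give $\int(\hat g-g_0)=\int b+o_P(\rho_n)$. Equation (2) gives $Pb=0$, whence $\inf_a\|b-a\|_2^2\ge cB_n$. Therefore
$$\inf_{a\in\mathbb R}\|\hat g-g_0-a\|_2^2=\Sigma_n+\inf_{a\in\mathbb R}\|b-a\|_2^2+o_P(\rho_n^2)\asymp_P\rho_n^2 .$$

## 3. Convergence Rates

### 3.1. Error Distributions and Results

**Corollary 3.1.** Assume (A1)–(A5).

1) If $E\xi^2<\infty$, then $E\|R_Z\|_2^2\asymp m$ and
$$\frac{\|\hat g-g_0\|_2^2}{B_n+n^{-1}E\xi^2\,E\|R_Z\|_2^2}\to1\quad\text{in probability}.$$

2) If (A6) holds and $E\xi^2=\infty$, then $(n/m)\|\hat g-g_0\|_2^2\to\infty$ in probability.

3) If $\Pr(|\xi|>t)\asymp t^{-s}$ as $t\to\infty$, then
$$\|\hat g-g_0\|_2^2\asymp_PB_n+\begin{cases}mn^{2/s-2},&1<s<2,\ m\le n^{1-1/s},\\ (m/n)^{s-1},&1<s<2,\ m\ge n^{1-1/s},\\ (m/n)\ln(n/m),&s=2.\end{cases}$$

*Proof.* 1) Lemma 2.1(b) gives $\|R_z\|_2^2\asymp m$. By (9) and (10),
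$$\big|\|U_i\|_2^2-n^{-2}\xi_i^2\|R_{Z_i}\|_2^2\big|\le Cmn^{-2}\xi_i^2\min(1,w_i/N).$$
The sum of these bounds has mean $o(m/n)$ by dominated convergence. The variables $\xi_i^2\|R_{Z_i}\|_2^2/m$ are uniformly integrable, so they obey the weak law of large numbers. Now apply (5).

2) Here $(n/m)V_n=H(t_n)\to\infty$.

3) For $s<2$ we have $H(t)\asymp t^{2-s}$ and $a_n\asymp n^{1/s}$. For $s=2$ we have $H(t)\asymp\ln t$ and $\ln a_n\asymp\ln n$. Substitute these in $V_n$. ∎

Replacing $U_i$ by its linearization $\xi_iR_{Z_i}/n$ in (5) would predict $mn^{2/s-2}$ for every $m$ when $1<s<2$. That quantity diverges when $m\gg n^{2-2/s}$, although $\hat g$ remains consistent.

### 3.2. Choice of Smoothing Parameter and Knots

Let $q\le r\le d+1$, and for a fixed $M_0>0$ let
$$\mathcal G_r=\{g\in C^r[0,1]:\|g^{(j)}\|_\infty\le M_0,\ j=1,\dots,r\}.$$
"Equally spaced" means that the auxiliary knots continue with the same spacing, as in [5]. For $1<s\le2$, put $m_*=n^{2(s-1)/\{s(2r+1)\}}$ and consider two rules.

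(T1) $K\asymp m_*$ and $\lambda=O(K^{-(1+r-q)})$.

(T2) $r=q$, $K\ge m_*$ is arbitrary, and $\lambda\asymp K^{2q-1}m_*^{-2q}$.

**Corollary 3.2.** Assume (A4) and (A5).

1) Suppose that $Ew^s<\infty$ with $1<s\le2$, or that $\Pr(|\xi|>t)\asymp t^{-s}$ with $1<s<2$. For equally spaced knots, $g_0\in\mathcal G_r$, and either (T1) or (T2),
$$\|\hat g-g_0\|_2^2=O_P(m_*^{-2r}),\qquad m_*^{-2r}=n^{-\frac{4r(s-1)}{s(2r+1)}}.$$

2) Suppose that $\Pr(|\xi|>t)\asymp t^{-s}$ with $1<s<2$. For every deterministic tuning satisfying (A2)–(A3), there is a sequence $g_0=g_{0,n}\in\mathcal G_r$ such that $m_*^{-2r}/\|\hat g-g_0\|_2^2=O_P(1)$.

*Proof.* 1) We first derive the bias bound, whose form is known from [7] and [8]. Extend $g_0$ beyond $[0,1]$ by its Taylor polynomials at the endpoints. Apply a translation-invariant local quasi-interpolant that reproduces polynomials of degree $d$ [17]. This gives $g^*\in\mathcal S$ with $\|g^*-g_0\|_\infty\le CK^{-r}$. Its coefficients are fixed linear combinations of equally spaced translates of $g_0$, so their $q$th differences are $O(K^{-q})$. Hence $J(g^*)\le CK^{1-2q}$.

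For $v\in\mathcal S$,
$$\langle g_\lambda-g^*,v\rangle_\lambda=\mu P\{(g_0-g^*)v\}-2\lambda J(g^*,v),\qquad \lambda J(v)\le C\min(1,\lambda K)\|v\|_\lambda^2 .$$
The Cauchy–Schwarz inequality then gives
$$B_n\le C\{K^{-2r}+\lambda K^{1-2q}\min(1,\lambda K)\}.\tag{21}$$
Under either rule, $m\asymp m_*$ and $B_n=O(m_*^{-2r})$. Since $m_*n^{2/s-2}=m_*^{-2r}$, the claim follows from (4) or Corollary 3.1.

2) By Lemma 2.1(b), the linear map $g_0\mapsto g_\lambda$ on $L_2$ has squared Hilbert–Schmidt norm at most $Cm$. So for some $1\le k\le\lceil4Cm\rceil$, the image of $\sqrt2\cos(\pi kx)$ has norm at most $1/2$. The function $g_0=M_0(\pi k)^{-r}\cos(\pi kx)$ lies in $\mathcal G_r$ and has $B_n\ge cm^{-2r}$.

If $m\le m_*$, then $B_n\ge cm_*^{-2r}$. If $m\ge m_*$, then $V_n\ge cm_*^{-2r}$, because $\min\{(m/n)^{s-1},mn^{2/s-2}\}$ increases with $m$ and $m_*\le n^{1-1/s}$. Apply Corollary 3.1. ∎

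For $s=2$ and $r=d+1$, rule (T1) recovers the first rate of [4] for equally spaced knots. The second rule of [4] takes $\lambda=O(n^{-1/(2q+1)})$ and $K\asymp n^\beta$ with $1/(2q+1)<\beta<1$. With the penalty in (1), this forces $m/n^{1/(2q+1)}\to\infty$. By Corollary 3.1, its stated rate then fails even for log-normal errors. Rule (T2) repairs it, for any $K\ge m_*$.

As an example, let $\ln\varepsilon$ have density $\frac34e^{-3|x|/2}$, so that $s=3/2$, and let $r=2$. The usual choice $K\asymp n^{1/5}$, with $\lambda$ as in (T1), gives squared error of exact order $n^{-7/15}$ instead of $n^{-4/5}$. The best worst-case order over deterministic tunings is $n^{-8/15}$.

### 3.3. A Two-Step Estimator

The loss of rate can be confined to the intercept. Split the sample into two halves. On the first, let $\tilde g$ be the least squares P-spline fit to $\ln Y_i$, with equally spaced knots and rule (T1) or (T2) for $s=2$. With sums over the second half, put
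$$\check g=\tilde g+\frac12\ln\frac{\sum_i Y_ie^{-\tilde g(Z_i)}}{\sum_i Y_i^{-1}e^{\tilde g(Z_i)}} .$$
The added constant is the LPRE estimate of the intercept. Let $\delta_n=n^{-2r/(2r+1)}+n^{-2(s-1)/s}$.

**Theorem 3.1.** Assume (A4), let $\Lambda$ be a sufficiently large constant, and consider all $g_0\in\mathcal G_r$ and all error laws satisfying (A5) and $Ew^s\le\Lambda$.

1) For $1<s\le2$, $\|\check g-g_0\|_2^2=O_P(\delta_n)$ uniformly over this class.

2) For $1\le s\le2$, there is $c>0$ such that, for large $n$, every estimator has squared $L_2$ error at least $c\delta_n$ with probability at least $c$ under some member of the class.

*Proof.* 1) Use Lemma 2.1 and (21) with $\mu$ replaced by $2$, and put $\nu=E\zeta$. By (2), the gradient of the least squares criterion at $g_\lambda+\nu$ has mean zero. Since $E\zeta^2\le Ew$, its squared dual norm has mean $O(m/n)$. Strong convexity on $\Omega_n$ gives $\|\tilde g-g_\lambda-\nu\|_\lambda^2=O_P(m/n)$.

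Let $h=\tilde g-g_0-\nu$. Then $\|h\|_2^2=O_P(n^{-2r/(2r+1)})$. Also $\|h\|_\infty=o_P(1)$, by Lemma 2.1(a), Lemma 2.1(c) and $m^2/n\to0$. Now
$$\check g-g_0=h+\frac12\ln\frac{\sum_i\varepsilon_ie^{-h(Z_i)}}{\sum_i\varepsilon_i^{-1}e^{h(Z_i)}} .$$
For independent centered variables, $E|\sum_i X_i|^s\le2\sum_i E|X_i|^s$ [20]. Conditionally on the first half, the averages of $\varepsilon_ie^{-h(Z_i)}$ and $\varepsilon_i^{-1}e^{h(Z_i)}$ therefore both equal $\mu/2+O_P(\|h\|_2+n^{1/s-1})$. Since $\mu/2\ge1$, the claim follows. All constants are uniform over the class.

2) With log-normal errors, the model is Gaussian regression. There, no estimator attains squared error of smaller order than $n^{-2r/(2r+1)}$ uniformly over $\mathcal G_r$ [21].

For the other term we adapt the two-point argument for mean estimation in [22]. Let $Y$ be independent of $Z$. Under the first law, $Y$ is uniform on $\{1/2,2\}$ and $g_0=0$. Under the second, such a value is replaced by $n^{1/s}$ with probability $1/n$. The model then holds with the constant
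$$g_0=\tfrac12\ln(EY/EY^{-1})\asymp n^{1/s-1}.$$
Under both laws $Ew^s$ is bounded. The two samples can be coupled to coincide with probability at least $(1-1/n)^n\ge1/4$. So under one of the laws, any estimator has $L_2$ error at least $cn^{1/s-1}$ with probability at least $1/8$. ∎

Thus the rate $n^{-2r/(2r+1)}$ is attainable uniformly under a bound on the $s$th moment exactly when $s\ge(2r+1)/(r+1)$. The estimator $\check g$ attains it without knowledge of $s$.

## 4. Conclusion and Discussions

For the LPRE penalized spline, we have proved consistency under a first moment. Under the additional tail condition (A6), we have obtained an asymptotic equivalent and the exact order of the integrated squared error. These results replace the two upper bounds of [4] by one formula that covers finite and infinite variance and any number of knots compatible with (A3).

Some questions remain. For error laws violating (A6), such as tails of index exactly one, we have only the upper bounds of part 1 of Theorem 2.1. The explicit bias bound (21) uses equally spaced knots, although Theorem 2.1 does not. Finally, our tuning is deterministic, and the behaviour of BIC, GCV and GACV under heavy tails is left for future study.
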